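\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[lined,ruled,linesnumbered]{algorithm2e}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Sgn}{Sgn}
\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\one}{\mathbf 1}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{The $1$-Laplacian Cheeger Cut:\\ Exact Eigenvectors in Almost-Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chang, Shao and Zhang proved that their cell descent method CD1 reaches an eigenvector of the graph $1$-Laplacian whose eigenvalue is at most the initial objective value. We give a Las Vegas descent method that reaches such an eigenvector, exactly, with an expected $O(\log^7 n)$ maximum flow computations, and hence in expected time $m^{1+o(1)}$ on a graph with $n$ vertices and $m$ edges. Its output is a fixed point of CD1. The same bounds hold for polynomially bounded integer weights, where the task is at least as hard as finding a minimum $s$--$t$ cut. In contrast, we construct unweighted graphs on which CD1 and the inverse power method need $\Omega(\sqrt m)$ iterations to meet any eigenvector.
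\end{abstract}

\section{Introduction}

Clustering by graph cuts asks for two groups of vertices that are both large and only weakly joined. The Cheeger cut makes this precise. Let $G=(V,E)$ be a connected graph with $n\ge2$ vertices and $m$ edges, with positive integer edge weights $w_{ij}$ and vertex weights $d_i$. We call $G$ \emph{unweighted} if $w\equiv1$ and $d_i$ is the degree of $i$. Write $c(S)$ for the weight of the edges between $S$ and $S^c$, and $\vol(S)=\sum_{i\in S}d_i$. The Cheeger constant is
\[
h(G)=\min_{\emptyset\ne S\subsetneq V}\phi(S),\qquad
\phi(S)=\frac{c(S)}{\min\{\vol(S),\vol(S^c)\}}.
\]
It is the least nonzero eigenvalue of the graph $1$-Laplacian $\Delta_1$, and also the minimum of the total variation $I$ on the feasible set $\pi$ defined below \cite{HB,Chang}.

Since $h(G)$ is NP-hard to compute, $1$-spectral methods pursue a more modest goal: given $\vec x^0\in\pi$, find an eigenvector of $\Delta_1$ with eigenvalue in $[h(G),I(\vec x^0)]$. The inverse power (IP) method of Hein and B\"uhler \cite{HB} and the steepest descent method of Bresson, Laurent, Uminsky and von Brecht \cite{BLUB} come with asymptotic convergence theorems. Chang, Shao and Zhang \cite[Theorem 16]{CSZ} showed that their cell descent method CD1 attains the goal. Their argument rests on the finiteness of the set of cells and gives no useful rate, although counting the possible values of $\phi$ bounds the number of strict decreases by $m^2$ on unweighted graphs. More recently, Shao and Yang \cite{SY} designed a simple inverse power method that reaches a discrete local optimum in finitely many steps.

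A parallel line of work improves cuts by maximum flows \cite{LR,AL}. For a \emph{fixed} reference set, the improvement problem of Andersen and Lang \cite{AL} can be solved by bisection with logarithmically many flows; see \cite{FLGM}. This does not settle the eigenvector problem, in which the set must be optimal with \emph{itself} as the reference. Each improvement changes the ratio of cut to volume, and the new ratio can enable a further improvement. Fair cuts \cite{LNPS} are computable in near-linear time, but their flow certificates are approximate. We know of no earlier method that attains the above goal with polylogarithmically many convex subproblems, or in almost-linear time.

We give such a method, called \emph{screened cell descent} (SCD). On unweighted graphs it uses $O(\log^7n)$ maximum flows and $m^{1+o(1)}$ time in expectation (Theorem~\ref{th:main}). The eigenvector is exact, its eigenvalue lies in $[h(G),I(\vec x^0)]$ with no loss, and it is a fixed point of CD1. For general weights the number of flows is polynomial in their bit length. A change of method is necessary, because IP and CD1 can take $\Omega(\sqrt m)$ iterations on unweighted graphs (Theorem~\ref{th:lower}).

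The idea is to anticipate the moves that will become profitable once the ratio has dropped a little. These moves are sparse cuts of a directed residual network. A cut-matching game either finds a large one, which we carry out, or finds a set that nearly contains all the small ones. We then tilt the subgradient on that set, and show that successive moves shrink geometrically.

The game is not ours. It is due to Khandekar, Rao and Vazirani \cite{KRV}, and its directed form to Louis \cite{Louis}. The alternative between a balanced sparse cut and a near-expander comes from \cite{RST,SW}; see \cite{FLL} for weighted directed graphs and \cite{CGLNPS} for the use of fake edges. Lemma~\ref{lm:screen} is a variant of these results, and we prove it in the form we need. Adjusting a sparsity threshold from level to level is also familiar from expander decompositions \cite{NS}. What is new is the use of the game to choose the descent direction, together with the potential of Lemma~\ref{lm:pot} and the contraction of Lemma~\ref{lm:contract}. These turn its approximate information into an exact eigenvector.

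After the notation below, Section~\ref{sec:theory} develops the tools, and Section~\ref{sec:alg} gives the algorithm and the main theorem. Section~\ref{sec:compare} compares it with IP and CD1, and Section~\ref{sec:con} discusses its scope.

\subsection{Notations and definitions}

\begin{itemize}
\item Put $U=\max\{\vol(V),\sum_{\{i,j\}\in E}w_{ij}\}\ge n$. For unweighted graphs $U=2m$. For a vector $\vec a$ and a matrix $M$ we write $a(B)=\sum_{i\in B}a_i$ and $M(B,B')=\sum_{i\in B,\,k\in B'}M_{ik}$.

\item A \emph{cut} is a nonempty proper subset $S\subset V$. Its \emph{sides} are $S^+=S$ and $S^-=S^c$; we use these superscripts for all subsets. The \emph{ratio} of a side $Z$ is $\rho(Z)=c(Z)/\vol(Z)\in[1/U,U]$, so $\phi(S)=\max_\pm\rho(S^\pm)$.

\item Let $I(\vec x)=\sum_{\{i,j\}\in E}w_{ij}|x_i-x_j|$ and $\|\vec x\|_{1,d}=\sum_id_i|x_i|$. The set $\pi$ consists of the $\vec x$ with $\|\vec x\|_{1,d}=1$ for which $\{x>0\}$ and $\{x<0\}$ both have volume at most $\vol(V)/2$. A \emph{cell} is the set of points of $\pi$ with a given sign pattern. We use the coarea formula $I(\vec x)=\int_{\mathbb R}c(\{x>t\})\,dt$.

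\item For a pair $a=(a_+,a_-)$ of nonnegative numbers, let
\[
D_a(S,T)=\sum_\pm a_\pm\vol(S^\pm\setminus T^\pm).
\]
This is linear in $a$, and $D_a(S,T)\le D_a(S,S')+D_a(S',T)$.
\end{itemize}

\begin{defn}
Let $\Sgn(t)$ be the subdifferential of $|t|$. The $1$-Laplacian is $\Delta_1\vec x=\partial I(\vec x)$, the set of vectors $(\sum_jw_{ij}z_{ij})_i$ with $z_{ij}=-z_{ji}\in\Sgn(x_i-x_j)$. A pair $(\lambda,\vec x)$ with $\|\vec x\|_{1,d}=1$ is an eigenpair if some $\vec u\in\Delta_1\vec x$ has $u_i\in\lambda d_i\Sgn(x_i)$ for all $i$.
\end{defn}

By homogeneity, $\vec u\in\Delta_1\vec x$ if and only if $(\vec u,\vec y)\le I(\vec y)$ for all $\vec y$, with equality at $\vec y=\vec x$.

\begin{defn}
A cut $S$ is $a$-stable if $c(S)\le c(T)+D_a(S,T)$ for every $T\subseteq V$. It is calibrated if it is $a$-stable for $a_\pm=\rho(S^\pm)$.
\end{defn}

We recall the two earlier methods. At $\vec x\in\pi$, put $v_i=d_i\operatorname{sign}(x_i)$ where $x_i\ne0$. On the zero set, let $v_i$ be the common multiple of $d_i$ that makes $v(V)=0$.\footnote{The factor $d_i$ on the zero set, needed for $v(V)=0$, is omitted from the printed formula in \cite[Algorithm 1]{CSZ}.} An IP step solves
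\begin{equation}\label{eq:ip}
\min_{\|\vec y\|_2\le1}\ I(\vec y)-I(\vec x)(\vec v,\vec y),
\end{equation}
subtracts a $d$-weighted median from the solution, and normalizes it. A CD1 step then minimizes $I$ on the closed cell of the resulting point. CD1 stops when the value increases or a cell repeats up to sign. We call $\vec x$ a \emph{fixed point of CD1} if it solves \eqref{eq:ip} and minimizes $I$ on its own closed cell.

\section{Theory of calibrated cuts}\label{sec:theory}

This section relates stable cuts to eigenvectors, introduces a measure of progress, and shows how to locate the moves that are nearly profitable.

\subsection{Connection between stability and eigenvectors}

The first lemma is the usual duality between cuts and flows; compare \cite{AL,Chang}.

\begin{lemma}\label{lm:eig}
Let $S$ be a cut with $\vol(S)\le\vol(S^c)$, and put $\vec x=\one_S/\vol(S)$ and $\lambda=\phi(S)=I(\vec x)$.
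\begin{enumerate}
\item[(1)] If $S$ is calibrated, then $(\lambda,\vec x)$ is an eigenpair and $\vec x$ is a fixed point of CD1.
\item[(2)] If $\vec x$ is an eigenvector, then $S$ is $(\lambda,\lambda)$-stable.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) The vector $\vec u=\lambda\vec v$ equals $\pm\rho(S^\pm)d_i$ on $S^\pm$. Calibration says exactly that $u(T)\le c(T)$ for all $T$. Since $u(V)=0$, the coarea formula gives $(\vec u,\vec y)\le I(\vec y)$ for all $\vec y$, with equality at $\vec x$. So $\vec u\in\Delta_1\vec x$, and $\rho(S^-)\le\lambda$ gives $u_i\in\lambda d_i\Sgn(x_i)$. The same inequality shows that $\vec x$ solves \eqref{eq:ip}, and that $I\ge\lambda$ on the closed cell of $\vec x$.

(2) Let $\vec u$ certify the eigenvector. Its eigenvalue is $(\vec u,\vec x)=\lambda$, and $c(T)\ge u(T)\ge c(S)-\lambda\vol(S\triangle T)$.
\end{proof}

For any $\vec\omega\ge0$, the problem
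\begin{equation}\label{eq:mincut}
\min_{T\subseteq V}\ c(T)+\omega(S\triangle T)
\end{equation}
is solved by one maximum flow. One joins a source to each $i\in S$, and each $i\notin S$ to a sink, with capacity $\omega_i$. In particular one flow tests stability.

\subsection{A potential}

Fix an initial cut $S_{\rm in}$ and put $\Lambda=\phi(S_{\rm in})+U^{-2}\le2U$. Call a cut $S$ \emph{admissible} if $\phi(S)<\Lambda$. Distinct ratios differ by at least $U^{-2}$, so this is equivalent to $\phi(S)\le\phi(S_{\rm in})$. For an admissible cut $S$ and its sides $Z$, define
\[
\nu(r)=\frac1r-\frac1\Lambda,\qquad q(Z)=\frac{c(Z)}{\nu(\rho(Z))},\qquad \Phi(S)=q(S^+)\,q(S^-).
\]
We also attach to $S$ the pairs
\begin{equation}\label{eq:sigma}
\rho_\pm=\rho(S^\pm),\qquad \sigma_\pm=\rho_\pm(1-\rho_\pm/\Lambda).
\end{equation}
The number $\sigma_\pm$ is the scale on which $\rho_\pm$ may safely vary. From $\Lambda-\rho_\pm\ge U^{-2}$ we get $1/(2U^4)\le\nu(\rho_\pm)\le U$, and
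\begin{equation}\label{eq:range}
\frac1{2U^4}\le\sigma_\pm<\rho_\pm,\qquad U^{-2}\le\Phi(S)\le4U^{10}.
\end{equation}

\begin{lemma}\label{lm:pot}
Let $S$ be admissible and $0<\eta\le1/4$. Let $T$ be a cut with
\begin{equation}\label{eq:safe}
c(T)+D_{\rho-\sigma/4}(S,T)\le c(S),\qquad \rho(T^\pm)\le\rho_\pm+\sigma_\pm/8 .
\end{equation}
Then $T$ is admissible and $\Phi(T)\le\Phi(S)$. Moreover, either $\Phi(T)\le(1-\eta/2)\Phi(S)$, or
\begin{equation}\label{eq:close}
c(T)>(1-\eta)c(S)\quad\text{and}\quad|\rho(T^\pm)-\rho_\pm|<\eta\sigma_\pm .
\end{equation}
\end{lemma}
\begin{proof}
Fix a sign and drop it from the notation. Write $\nu_0=\nu(\rho)$, $\nu_1=\nu(\rho(T))$ and $c(T)=(1-x)c(S)$ with $0\le x<1$. Then $q(T)/q(S)=(1-x)\nu_0/\nu_1$. Since $\sigma=\rho^2\nu_0$,
\begin{equation}\label{eq:nu}
\nu(\rho+t\sigma)=\nu_0\Bigl(1-\frac{t}{1+t\sigma/\rho}\Bigr),\qquad |t|\le1.
\end{equation}
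Thus $\nu_1\ge7\nu_0/8>0$ on both sides, and $T$ is admissible. If $x\ge1/4$, then $q(T)/q(S)\le6/7\le1-\eta/2$ on both sides, and we are done.

Let $x<1/4$. By \eqref{eq:safe}, $\vol(T)\ge\vol(S)-xc(S)/(\rho-\sigma/4)$. Dividing by $c(S)$ and subtracting $(1-x)/\Lambda$ gives
\[
(1-x)\nu_1\ge\nu_0-x\,\nu(\rho-\sigma/4)\ge(1-4x/3)\nu_0 .
\]
Hence $\nu_1\ge(1-x/2)\nu_0$ and $q(T)/q(S)\le1-x/2$ on both sides. In particular $\Phi(T)\le\Phi(S)$.

If $\Phi(T)>(1-\eta/2)\Phi(S)$, then $q(T)/q(S)>1-\eta/2$ on both sides. It follows that $x<\eta$ and, by \eqref{eq:nu},
\[
\nu(\rho+\eta\sigma)\le(1-\eta/2)\nu_0<\nu_1<\frac{\nu_0}{1-\eta/2}\le(1+\eta)\nu_0\le\nu(\rho-\eta\sigma).
\]
As $\nu$ is decreasing, this is \eqref{eq:close}.
\end{proof}

\subsection{Screening a side}

From now on we fix
\begin{equation}\label{eq:par}
J=\lceil5\log_2U\rceil+2,\qquad R=\lceil32\ln(3n)\ln(32nUJ)\rceil,\qquad \eta=\frac1{20000RJ}.
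\end{equation}
Real arithmetic and Gaussian samples are counted at unit cost. Every flow network below has $O(n)$ vertices and $O(m)$ arcs.

\begin{lemma}\label{lm:screen}
Let $Z$ be a side of a cut, let $\theta,\kappa,\varepsilon>0$, and put
\[
g(B)=c(Z\setminus B)-c(Z)+\theta\vol(B),\qquad B\subseteq Z .
\]
Assume that $g\ge0$ and $g(Z)\le\varepsilon\kappa\vol(Z)$. A randomized procedure, using at most $2R+1$ maximum flows and $O(mR^2)$ further operations, returns one of the following:
\begin{enumerate}
\item[(i)] a set $B\subset Z$ with
$\max\{\varepsilon\vol(Z),\,g(B)/\kappa\}\le\min\{\vol(B),\vol(Z\setminus B)\}$;
\item[(ii)] a set $W\subseteq Z$ with $\vol(W)\le8R\varepsilon\vol(Z)$.
\end{enumerate}
With probability at least $1-1/(4J)$ it succeeds, meaning that either (i) occurs or
\begin{equation}\label{eq:screen}
g(B)\ge\frac{\kappa}{8R}\vol(B\setminus W)\quad\text{for all }B\subset Z\text{ with }\vol(B)\le\vol(Z)/2 .
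\end{equation}
\end{lemma}
\begin{proof}
Write $N=\vol(Z)$.

\emph{Step 1: the residual network.} Join a source to each $i\in Z$ with capacity $w(\{i\},Z^c)$, join $i$ to a sink with capacity $\theta d_i$, and keep the edges inside $Z$. The network cut whose source side is $B$ has capacity $c(Z)+g(B)\ge c(Z)$. So a maximum flow saturates all source arcs. Let $r$ be its residual capacities inside $Z$. Then $g(B)$ equals $r(B,Z\setminus B)$ plus the residual capacity of the sink arcs from $B$. The residual capacities of all the sink arcs sum to $g(Z)$, so
\begin{equation}\label{eq:res}
r(B,Z\setminus B)\le g(B)\le r(B,Z\setminus B)+\varepsilon\kappa N .
\end{equation}

\emph{Step 2: routing a bisection.} Suppose that $\vec d=\vec a+\vec b$ on $Z$, with $\vec a,\vec b\ge0$ and $a(Z)=b(Z)=N/2$. Compute a maximum flow with source capacities $\vec a$, sink capacities $\vec b$ and inner capacities $r/\kappa$. If its value is below $(1/2-\varepsilon)N$, the source side $B$ of a minimum cut satisfies
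\[
r(B,Z\setminus B)/\kappa+\varepsilon N<a(B)-b(B)=b(Z\setminus B)-a(Z\setminus B).
\]
By \eqref{eq:res}, $B$ is as in (i), and we return it.

Otherwise decompose the flow into paths and record in a matrix the amounts sent between their endpoints. Dynamic trees do this in time $O(m\log n)$ and give $O(m)$ nonzero entries \cite{ST}. Add $O(n)$ \emph{fake} entries, of total mass at most $\varepsilon N$, to make the row sums $\vec a$ and the column sums $\vec b$. Repeat with $\vec a$ and $\vec b$ exchanged, and add the two matrices. Unless (i) has occurred, we obtain $M=M^{\rm real}+M^{\rm fake}$, with row and column sums $\vec d$, such that
\begin{equation}\label{eq:M}
M^{\rm fake}(Z,Z)\le2\varepsilon N,\qquad M^{\rm real}(B,Z\setminus B)\le2g(B)/\kappa\quad(B\subseteq Z).
\end{equation}

\emph{Step 3: choosing the bisections.} Work in $\mathbb R^Z$ with the inner product $\langle f,f'\rangle=\sum_i d_if_if'_i$, and let $X_0$ be the orthogonal projection onto the functions of mean zero. In round $t=1,\dots,R$, draw a standard Gaussian vector $\xi$ of this space and put $y=X_{t-1}\xi$. Sort $Z$ by $y$. Let $\vec a$ be the lower half of the mass $\vec d$ and $\vec b$ the upper half, splitting at most one vertex. Step 2 gives a matrix $M=M_t$. Define
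\[
(Q_tf)_i=\sum_k\frac{M_{ik}}{d_i}\,\frac{f_i+f_k}2,\qquad X_t=Q_tX_{t-1}.
\]
The operator $Q_t$ is a Markov operator with stationary measure $\vec d$. If (i) occurs, continue with entirely fake matrices for the purpose of this analysis.

Let $\Psi_t$ be the squared Hilbert--Schmidt norm of $X_t$, so $\Psi_0\le n$. Condition on the rounds before $t$ and write $(X_{t-1}f)_i=\langle\psi_i,f\rangle$. Then $\Psi_{t-1}=\sum_id_i\|\psi_i\|^2=\mathbb E\|y\|^2$. Jensen's inequality gives $\|Q_tf\|^2\le\|f\|^2-\frac14\sum_{i,k}M_{ik}(f_i-f_k)^2$, and therefore
\[
\Psi_t\le\Psi_{t-1}-H/4,\qquad H:=\sum_{i,k}M_{ik}\|\psi_i-\psi_k\|^2\le4\Psi_{t-1}.
\]
Each pair in the support of $M$ straddles a median $\gamma$ of $y$, and $y$ has mean zero. Thus
\[
\sum_{i,k}M_{ik}(y_i-y_k)^2\ge2\sum_id_i(y_i-\gamma)^2\ge2\|y\|^2 .
\]
Now $y_i-y_k=\zeta_{ik}\|\psi_i-\psi_k\|$ with $\zeta_{ik}$ standard normal. Put $A=8\ln(3n)$ and $Y=\sum_{i,k}(\zeta_{ik}^2-A)_+$. From $s_+\le(4/e)e^{s/4}$ and $\mathbb Ee^{\zeta^2/4}=\sqrt2$ we get $\mathbb EY\le4\sqrt2/(9e)<1/4$. Since
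\[
2\|y\|^2\le(A+Y)H\le AH+4Y\Psi_{t-1},
\]
we have $\mathbb EH\ge\Psi_{t-1}/A$. Removing the conditioning yields $\mathbb E\Psi_R\le ne^{-R/(4A)}\le1/(32UJ)$. So $\Psi_R\le1/(8N)$ with probability at least $1-1/(4J)$.

\emph{Step 4: the set $W$.} Consider the walk with successive transition operators $Q_R,\dots,Q_1$. In the step $Q_t$ it stays at $i$ with probability $1/2$. It makes a real or a fake move to $k$ with probability $(M_t^{\rm real})_{ik}/(2d_i)$ or $(M_t^{\rm fake})_{ik}/(2d_i)$, respectively. Let $p_i$ be the probability that the walk started at $i$ makes a fake move. A backward recursion computes all the $p_i$ in $O(mR)$ operations. Return $W=\{i:p_i>1/8\}$. Stationarity and \eqref{eq:M} give $\sum_i d_ip_i\le R\varepsilon N$, which proves (ii).

Suppose that $\Psi_R\le1/(8N)$ and $\vol(B)\le N/2$. As $d_i\ge1$, the walk from any $i$ ends in $B$ with probability
\[
\vol(B)/N+(X_R\one_B)_i\le\tfrac12+\sqrt{\Psi_R\vol(B)}\le\tfrac34 .
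\]
So from $i\in B\setminus W$ it makes a real move from $B$ to $Z\setminus B$ with probability at least $1/8$. Summing with the weights $d_i$, and using stationarity and \eqref{eq:M} again, gives $\vol(B\setminus W)/8\le Rg(B)/\kappa$.
\end{proof}

\section{An algorithm for $1$-Laplacian eigenvectors}\label{sec:alg}

The method runs in phases. A phase starts at an admissible cut $S_0$ and keeps its pairs $\rho,\sigma$ from \eqref{eq:sigma} fixed throughout. It uses the pairs of prices
\[
\theta=\rho+5\eta\sigma,\qquad \tau^j=\rho-(2-j/J)\eta\sigma\quad(0\le j\le J).
\]
Given a cut $S_j$ and a set $W_j$, the price of moving a vertex $i$ across the cut is
\begin{equation}\label{eq:omega}
\omega^j_i=
\begin{cases}
\tau^j_\pm d_i,& i\in S_j^\pm\cap W_j,\\
\theta_\pm d_i,& i\in S_j^\pm\setminus W_j.
\end{cases}
\end{equation}
By the coarea formula, \eqref{eq:mincut} with these prices amounts to minimizing $I(\vec y)-(\tilde{\vec u},\vec y)$ on $[0,1]^n$, where $\tilde u_i=\pm\omega^j_i$ on $S_j^\pm$. This is \eqref{eq:ip} with a cube in place of the ball and with a tilted subgradient. The discount on $W_j$ triggers moves early, and the surcharge elsewhere keeps either side from vanishing.

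\begin{algorithm}[htbp]
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
\Input{An admissible cut $S_0$.}
\Output{A cut, which is either marked final or starts the next phase.}
Set $W_0=\emptyset$\;
\For{$j=0,\dots,J-1$}{
 \If{$j\ge1$}{
  Apply Lemma~\ref{lm:screen} to each side $S_j^\pm$, with $\theta_\pm$, $\kappa=\sigma_\pm/16$, $\varepsilon=96\eta$\;
  \lIf{a set $B$ as in (i) is found}{\Return $S_j\triangle B$}
  Let $W_j$ be the union of the two sets given by (ii)\;
 }
 Let $S_{j+1}$ minimize $c(T)+\omega^j(S_j\triangle T)$\;
 \lIf{$\Phi(S_{j+1})\le(1-\eta/2)\Phi(S_0)$}{\Return $S_{j+1}$}
}
Let $S_{J+1}$ minimize $c(T)+D_a(S_J,T)$, where $a_\pm=\rho(S_J^\pm)$\;
\lIf{the minimum equals $c(S_J)$}{\Return $S_J$, marked final}
\Return $S_{J+1}$\;
\caption{One phase of screened cell descent.}\label{alg:scd}
\end{algorithm}

Call $S_j$, $0\le j\le J$, \emph{retained} if $j=0$ or if the phase continues after testing $\Phi(S_j)$. The next lemma holds whether or not the screenings succeed.

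\begin{lemma}\label{lm:inv}
Algorithm~\ref{alg:scd} is well defined, and the following hold with $S=S_0$.
\begin{enumerate}
\item[(1)] Every retained $S_j$ satisfies \eqref{eq:close} and
\begin{equation}\label{eq:inv}
c(S_j)+D_{\tau^0}(S_0,S_j)\le c(S_0),\qquad \vol(S_j^\pm)\ge\frac{c(S_0)}{2\rho_\pm}.
\end{equation}
If $j\ge1$, it is also $\theta$-stable.
\item[(2)] The returned set $T$ is an admissible cut with $c(T)\le c(S_0)$ and $\Phi(T)\le\Phi(S_0)$. If it is returned inside the loop, then $\Phi(T)\le(1-\eta/2)\Phi(S_0)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The volume bound in \eqref{eq:inv} follows from \eqref{eq:close}, and (1) is clear for $j=0$. Assume (1) for a retained $S_j$ with $j<J$.

\emph{Screening.} Let $j\ge1$ and $Z=S_j^\pm$. Stability gives $g\ge0$, and \eqref{eq:close} gives
\[
g(Z)=(\theta_\pm-\rho(Z))\vol(Z)\le6\eta\sigma_\pm\vol(Z)=\varepsilon\kappa\vol(Z).
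\]
So Lemma~\ref{lm:screen} applies. Suppose it returns $B$, and let $T=S_j\triangle B$. Then $c(T)=c(S_j)-\theta_\pm\vol(B)+g(B)$. Using (i) and $c(S_j)\le\theta_\pm\vol(Z)$, we obtain
\[
c(T)\le c(S_j)-(\theta_\pm-\kappa)\vol(B),\qquad c(T)\le(\theta_\pm+\kappa)\vol(Z\setminus B).
\]
The first bound, \eqref{eq:inv} and the triangle inequality give the first part of \eqref{eq:safe}. The second gives $\rho(Z\setminus B)\le\rho_\pm+\sigma_\pm/8$, and the ratio of the other side has decreased. So \eqref{eq:safe} holds. Furthermore
\[
c(S_j)-c(T)\ge(\rho_\pm/2)\cdot96\eta\vol(Z)\ge24\eta\,c(S_0).
\]
Thus \eqref{eq:close} fails for $T$, and Lemma~\ref{lm:pot} gives (2).

\emph{The tilted step.} In all remaining cases,
\[
\vol(W_j\cap S_j^\pm)\le768R\eta\vol(S_j^\pm)\le\vol(S_j^\pm)/2 .
\]
Hence $\omega^j(S_j^\pm)\ge(\rho_\pm+\frac32\eta\sigma_\pm)\vol(S_j^\pm)>c(S_j)$. Comparing $S_{j+1}$ with the competitor $S_j$ gives $c(S_{j+1})+\omega^j(S_j\triangle S_{j+1})\le c(S_j)$. Consequently
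\begin{equation}\label{eq:step}
c(S_{j+1})+D_{\tau^j}(S_j,S_{j+1})\le c(S_j),
\end{equation}
and
\[
0\le c(S_{j+1})<\omega^j(S_j^\pm\cap S_{j+1}^\pm)\le\theta_\pm\vol(S_{j+1}^\pm).
\]
So $S_{j+1}$ is a cut satisfying \eqref{eq:safe} and the first part of \eqref{eq:inv}. By Lemma~\ref{lm:pot}, either it is returned and (2) holds, or it satisfies \eqref{eq:close}. Comparing it with an arbitrary $T$ gives
\begin{equation}\label{eq:opt}
c(S_{j+1})-c(T)\le\omega^j(S_j\triangle T)-\omega^j(S_j\triangle S_{j+1})
\le\sum_\pm\omega^j\bigl((S_j^\pm\cap S_{j+1}^\pm)\setminus T^\pm\bigr).
\end{equation}
The right side is at most $D_\theta(S_{j+1},T)$, so $S_{j+1}$ is $\theta$-stable. This completes the induction.

\emph{The last step.} If $S_J$ is marked final, (2) has already been proved for it. Otherwise the minimum is below $c(S_J)$, so
\[
0\le c(S_{J+1})<\rho(S_J^\pm)\vol(S_J^\pm\cap S_{J+1}^\pm).
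\]
Since $\rho(S_J^\pm)>\tau^J_\pm$, inequality \eqref{eq:step} holds for $j=J$ as well. Thus $S_{J+1}$ is a cut satisfying \eqref{eq:safe}, and Lemma~\ref{lm:pot} applies.
\end{proof}

The key point is that the moves shrink. A move that is affordable at step $j+1$ but was not made at step $j$ must lie to a noticeable extent outside $W_j$. Screening forbids this unless the move is much smaller than the preceding one.

\begin{lemma}\label{lm:contract}
Let $1\le j\le J-1$, let $S_{j+1}$ be retained, and suppose that both screenings of $S_j$ succeeded. If $T$ satisfies
\[
c(T)>(1-\eta)c(S_0),\qquad c(T)+D_{\tau^{j+1}}(S_{j+1},T)\le c(S_{j+1}),
\]
then $D_\sigma(S_{j+1},T)\le\frac12D_\sigma(S_j,S_{j+1})$.
\end{lemma}
\begin{proof}
Put $B^\pm=S_j^\pm\setminus T^\pm$ and
\[
s=D_\sigma(S_j,S_{j+1}),\qquad s'=D_\sigma(S_{j+1},T),\qquad \ell=\sum_\pm\sigma_\pm\vol(B^\pm\setminus W_j).
\]
Since $\theta-\tau^j\le7\eta\sigma$, the hypothesis and \eqref{eq:opt} yield
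\[
D_{\tau^{j+1}}(S_{j+1},T)\le c(S_{j+1})-c(T)\le D_{\tau^j}(S_{j+1},T)+7\eta\ell .
\]
As $\tau^{j+1}-\tau^j=\eta\sigma/J$, this says that $s'\le7J\ell$.

Next, \eqref{eq:step} and the triangle inequality give
\[
D_{\tau^0}(S_j,T)\le c(S_j)-c(T)<\eta\,c(S_0).
\]
With $\tau^0\ge\rho/2$ and \eqref{eq:inv}, we get $\vol(B^\pm)\le4\eta\vol(S_j^\pm)$. So \eqref{eq:screen} applies to $B^\pm$. Let $g_\pm$ be the functions of Lemma~\ref{lm:screen} for the two sides. The submodular inequality $c(S_j\cap T)+c(S_j\cup T)\le c(S_j)+c(T)$ gives
\begin{align*}
\frac{\ell}{128R}\le g_+(B^+)+g_-(B^-)
&\le c(T)-c(S_j)+D_\theta(S_j,T)\\
&\le D_{\theta-\tau^0}(S_j,T)\le7\eta(s+s').
\end{align*}
Therefore $s'\le6272RJ\eta\,(s+s')\le(s+s')/3$, which is the claim.
\end{proof}

We can now define the SCD method. For $\vec x^0\in\pi$, the numbers $I(\vec x^0)$ and $1$ are the integrals over $t>0$ of the total cut weight and the total volume of the two sets $\{\pm x^0>t\}$. Each of these sets has volume at most $\vol(V)/2$. So one of them is a cut $S_{\rm in}$ with $\phi(S_{\rm in})\le I(\vec x^0)$, and it is found by sorting. Starting from $S_{\rm in}$, repeat Algorithm~\ref{alg:scd}, with $\Lambda$ fixed, until a cut is marked final. Let $S^*$ be its side of smaller volume (either side in case of a tie), and output $\vec x^*=\one_{S^*}/\vol(S^*)$.

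\begin{theorem}\label{th:main}
For every $\vec x^0\in\pi$, the SCD method stops with probability one. Its output $\vec x^*$ is always a fixed point of CD1 and an eigenvector of $\Delta_1$, with eigenvalue
\[
\lambda^*\in[h(G),I(\vec x^0)].
\]
In expectation, and also with probability at least $1-1/U$, the method uses
\[
O(\log^2n\,\log^5U)
\]
maximum flows and $O(m\log^3n\log^6U)$ further operations. The networks have $O(m)$ arcs and integer capacities of size $U^{O(1)}$. In particular, on unweighted graphs, and whenever $U=n^{O(1)}$, it uses $O(\log^7n)$ maximum flows and $m^{1+o(1)}$ time.
\end{theorem}
\begin{proof}
A final cut is calibrated by the test that marks it, and admissible by Lemma~\ref{lm:inv}. Lemma~\ref{lm:eig} gives the assertions about $\vec x^*$, with $h(G)\le\lambda^*=\phi(S^*)\le\phi(S_{\rm in})$.

Call a phase \emph{good} if it marks a cut final or multiplies $\Phi$ by at most $1-\eta/2$. We claim that a phase in which all screenings succeed is good. Suppose not. By Lemma~\ref{lm:inv}, the cuts $S_0,\dots,S_J$ are retained and the phase returns $S_{J+1}\ne S_J$. By Lemma~\ref{lm:pot}, $S_{J+1}$ also satisfies \eqref{eq:close}. Put $s_j=D_\sigma(S_j,S_{j+1})$. Inequality \eqref{eq:step} holds for all $j\le J$, so Lemma~\ref{lm:contract} with $T=S_{j+2}$ gives $s_{j+1}\le s_j/2$ for $1\le j\le J-1$. Also $s_1\le2D_{\tau^0}(S_1,S_2)\le2\eta\,c(S_0)<U$. Hence
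\[
s_J<2^{1-J}U\le\frac1{2U^4}.
\]
But $S_{J+1}\ne S_J$ implies $s_J\ge\min_\pm\sigma_\pm$, contradicting \eqref{eq:range}. This proves the claim.

A phase has fewer than $2J$ screenings. So, conditionally on the past, it is good with probability at least $1/2$. No phase increases $\Phi$. By \eqref{eq:range}, the method has stopped once there have been
\[
L=1+\bigl\lceil(2/\eta)\ln(4U^{12})\bigr\rceil=O(RJ\log U)
\]
good phases. The expected number of phases is thus at most $2L$. By Azuma's inequality the number exceeds $8L$ with probability at most $e^{-L}\le1/U$. Each phase uses $O(RJ)$ flows and $O(mR^2J)$ other operations. Since $J=O(\log U)$ and $R=O(\log n\log U)$, the stated counts follow.

The prices in a phase are fixed rational expressions in $\Lambda$, $\eta$, $j/J$ and the ratios of the sides of $S_0$ and $S_J$. They are therefore quotients of integers of size $U^{O(1)}$, with no growth from phase to phase. Clear denominators and use integral flows. The residual capacities then have the same form, and the bisections in Lemma~\ref{lm:screen} are half-integral. So every network scales to integer capacities of size $U^{O(1)}$. Finally, an exact maximum flow in a directed network with $O(m)$ arcs and polynomially bounded integer capacities can be computed deterministically in time $m^{1+o(1)}$ \cite{vdB}, following \cite{CKLPPS}.
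\end{proof}

\begin{remark}
Any approximation guarantee for $h(G)$ can now be attained by an exact eigenvector at almost-linear extra cost, by starting from the approximate cut. For example, the $O(\sqrt{\log n})$-approximations of \cite{Sherman,LTW} can serve as initial cuts.
\end{remark}

\begin{remark}\label{rem:st}
The task solved in Theorem~\ref{th:main} contains the undirected minimum $s$--$t$ cut problem. Take a connected instance of total edge weight $w_0$. Attach pendant edges $ss'$ and $tt'$ of weight $M=4w_0^2$, and let $\vec d$ be the weighted degrees. Start from the cut $\{s,s'\}$, which has $\phi\le w_0/(2M)$.

The output satisfies $c(S^*)\le w_0(2M+w_0)/(2M)<M$, so it cuts neither new edge. Each of its sides has volume at least $2M/w_0>2w_0$, so each contains one of the pairs $\{s,s'\}$ and $\{t,t'\}$. For any $T$ separating these pairs in the same way, Lemma~\ref{lm:eig}(2) gives
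\[
c(S^*)\le c(T)+2w_0\cdot\frac{w_0}{2M}=c(T)+\frac14 .
\]
By integrality, $S^*$ gives a minimum $s$--$t$ cut.
\end{remark}

\section{Comparison with the IP and CD1 methods}\label{sec:compare}

We now show that no sharper analysis of the earlier methods could give a polylogarithmic iteration count. In the graphs below, each move changes the ratio just enough to enable one more move.

\begin{theorem}\label{th:lower}
For every even $k\ge2$ there are a connected simple unweighted graph with $m=2\cdot10^6k^2$ edges and cuts $S_0,\dots,S_k$ with the following property. Started at $\one_{S_0}/\vol(S_0)$ or at its cell, respectively, IP and CD1 both pass through the points
\[
\vec x^t=(-1)^t\one_{S_t}/\vol(S_t),\qquad t=0,\dots,k,
\]
one per iteration. None of $\vec x^0,\dots,\vec x^{k-1}$ is an eigenvector.
\end{theorem}
\begin{proof}
\emph{Parameters.} Let $K=100k$. For $0\le t\le k$ put $c_t=K-t$ and $f_t=200K^2/c_t$. Both $f_t/c_t$ and the increments $f_{t+1}-f_t$ lie in $[200,205]$. Choose integers $b_t\equiv t\pmod2$ with $|b_t-f_t/2+150|\le1$, and put
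\[
\alpha_t=\frac{200K^2-b_t}{c_t},\qquad\beta_t=\frac{200K^2+b_t}{c_t},\qquad a_t=b_t+b_{t+1}\quad(t<k).
\]
Then $a_t$ is odd, $f_t-a_t\in[195,202]$, and $f_t-\alpha_t=\beta_t-f_t\in[99,103]$. Hence $\alpha_t$ is strictly increasing, $199K\le\alpha_t<\beta_t\le203K$, and
\begin{equation}\label{eq:a}
\beta_t-305\le a_t<\alpha_t,\qquad a_s\ge\alpha_t+95\ \ (s\ge t+1),\qquad a_s\ge\beta_t+95\ \ (s\ge t+2).
\end{equation}

\emph{The graph.} Take two cliques $C_0,C_1$ on $K$ vertices each, with indices read modulo $2$. For $0\le t<k$ take a star $A_t$ with $(a_t-3)/2$ leaves. Join its center to two vertices of $C_t$ and one vertex of $C_{t+1}$, so that $\vol(A_t)=a_t$. Add $K-2k$ edges between the cliques. Choose the clique endpoints of all these edges to be distinct.

Placing each $A_t$ with $C_{t+1}$ gives a partition with cut weight $K$. Its sides have even volumes, each at most $3K^2$. Let $S_0$ be the side of $C_0$. Attach pendant leaves to each clique, as evenly as possible and on the side of that clique, until $\vol(S_0^\pm)=200K^2\mp b_0$. Each clique receives at least $98K^2$ leaves, and each of its vertices at most $101K$. The graph has $200K^2$ edges.

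Define $S_{t+1}=S_t^c\setminus A_t$. By induction, $S_t\supset C_t$, $c(S_t)=c_t$ and $\vol(S_t^\pm)=200K^2\mp b_t$. So $S_t$ is the strictly smaller side, $\rho(S_t)=1/\alpha_t$ and $\rho(S_t^c)=1/\beta_t$. For the cut $S_t$, call $A_s$ \emph{waiting} if $s\ge t$ and \emph{moved} otherwise. A waiting star has two cut edges and a moved star has one. A waiting star $A_s$ lies in $S_t$ exactly when $s-t$ is odd.

\emph{A routing claim.} Let $Z$ be a side of some $S_t$. Let $\chi\in\mathbb R^Z$ satisfy $\chi(Z)=c_t$ and $|\chi_i|\le d_i/(150K)$. Suppose that $\chi(A_s)\ge1$ for the waiting stars in $Z$, and $\chi(A_s)\ge-1$ for the moved ones. Then there is a flow with net outflow $\chi_i$ at each $i\in Z$ that carries one unit out of $Z$ on each cut edge and at most one unit on each inner edge.

To see this, let every leaf send $\chi_i$ to its neighbor, and note that $\chi(A_s)<2$. A waiting center sends $\chi(A_s)-2\in[-1,0]$ along its edge to the clique in $Z$. A moved center sends $(\chi(A_s)-1)/2\in[-1,1]$ along each of its two such edges. The clique vertices are left with excesses $e_i$ that sum to zero and satisfy $|e_i|\le1+203/150<3$. Send $(e_i-e_j)/K$ from $i$ to $j$. This proves the claim.

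\emph{The cell problem.} On $Z=S_t$, the vector $\chi=\vec d/\alpha_t$ satisfies all the inequalities of the claim strictly, by \eqref{eq:a}. Given $\emptyset\ne T\subsetneq S_t$, we may therefore shift a little of $\chi$ from $S_t\setminus T$ to $T$ and still apply the claim. This gives $c(T)>\vol(T)/\alpha_t$. By the coarea formula, $\vec x^t$ is the unique minimizer of $I$ on its closed cell.

\emph{The problem \eqref{eq:ip}.} Let $t<k$. By symmetry under a change of sign, take $\vec x=\one_{S_t}/\vol(S_t)$. Then $\vec u=I(\vec x)\vec v$ equals $d_i/\alpha_t$ on $S_t$ and $-d_i/\beta_t$ elsewhere. Put
\[
P=S_t\cup A_t=S_{t+1}^c,\qquad \xi=1-\frac{a_t}{\beta_t}\in\Bigl(0,\frac2K\Bigr),\qquad
\vec y=\xi\Bigl(\frac{\one_P}{|P|}-\frac{\one_{P^c}}{|P^c|}\Bigr).
\]
Let $\chi=\vec u-\vec y$ on $P$ and $\chi=\vec y-\vec u$ on $P^c$. Since $u(P)=c_{t+1}+\xi$, we have $\chi(P)=\chi(P^c)=c_{t+1}$. From $|y_i|\le\xi/(98K^2)$ we get $|\chi_i|\le d_i/(150K)$ and $|y(A_s)|\le1/(50K)$. For $s>t$, \eqref{eq:a} gives
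\[
\chi(A_s)\ge1+\frac{95}{203K}-\frac1{50K}>1 .
\]
For $s<t$ we have $\chi(A_s)>0$, and $\chi(A_t)\ge-a_t/\beta_t-\xi=-1$.

So the claim applies to both sides of $S_{t+1}$. Reversing the flow on $P^c$ and joining the two flows shows that $\vec u-\vec y\in\Delta_1\one_P=\Delta_1\vec y$. Hence, for $\|\vec z\|_2\le1$,
\[
I(\vec z)-(\vec u,\vec z)\ge-(\vec y,\vec z)\ge-\|\vec y\|_2,
\]
with equality throughout exactly at $\vec z=\vec y/\|\vec y\|_2$. The median of $\vec y$ is its value on the larger side $P$. Subtracting it leaves a negative multiple of $\one_{S_{t+1}}$.

Thus both methods move from $\vec x^t$ to $\vec x^{t+1}$. The values $1/\alpha_t$ decrease strictly, so no stopping rule applies. Finally, $c(P)+\vol(A_t)/\alpha_t<c_t$ by \eqref{eq:a}. By Lemma~\ref{lm:eig}(2), $\vec x^t$ is not an eigenvector.
\end{proof}

\section{Conclusions and discussions}\label{sec:con}

An eigenvector of the kind promised by \cite[Theorem 16]{CSZ} can be computed exactly with polylogarithmically many maximum flows, whereas CD1 itself can need polynomially many iterations. For polynomially bounded weights, the running time is within a factor $m^{o(1)}$ of the time needed to read the graph.

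Some limits should be noted. The values $\phi(S)$ along SCD never exceed $I(\vec x^0)$, but they need not be monotone. The quantities that are monotone from phase to phase are $c$ and $\Phi$. We do not claim that the output is a local minimizer of $I$ on $\pi$; Appendix A shows that CD1 does not guarantee this either. The constants and the exponent $7$ have not been optimized, and we make no claim about practical speed. It would be interesting to lower the exponent and to remove the randomness from Lemma~\ref{lm:screen}.

\section*{Appendix A: An example}

The statement of \cite[Theorem 16]{CSZ} calls the limiting value a local minimum. This cannot be read as local minimality on $\pi$. On the unweighted complete graph $K_4$, take the one-point cell $\vec x=(1,0,0,0)/3$. Here $I(\vec x)=1$ and $\vec v=(3,-1,-1,-1)$. The objective of \eqref{eq:ip} is
\[
\sum_{2\le i<j\le4}|y_i-y_j|+2\sum_{j=2}^4(y_j-y_1)_+ .
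\]
Its nonconstant minimizers are positive multiples of $\vec x$ plus constants, so CD1 stays at $\vec x$. However, for $0<t<1$ the point $(1,t,0,0)/(3+3t)$ lies in $\pi$ and has $I=(3+t)/(3+3t)<1$.

\end{document}
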